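\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\abs}[1]{|#1|}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{\sigma_{\min}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short error analysis of Shifted CholeskyQR3\\ for sparse matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guan and Fan bounded the loss of orthogonality and the residual of Shifted CholeskyQR3 for a full-rank $X\in\mathbb{R}^{m\times n}$, $m\ge n$, with $k$ non-zero elements of magnitude at most $c$. Their shift is $s=11\eps kc^2$, where $\eps=(m+n+1)\uu$ and $\uu$ is the unit roundoff, and they assume $85\eps c\sqrt{nk}\le\smin(X)$. We give a short proof of this theorem, with smaller constants, in the standard floating-point model without underflow or overflow. One lemma handles all three passes of the algorithm. It bounds the error of the triangular solve by the norm of the computed output, so that both extreme singular values of the output follow from one two-sided inequality. Only textbook rounding error bounds are quoted, and the stability theorem for CholeskyQR2 is not used. The proof also excludes breakdown, and it allows any upper bound for $\norm{X}_F$ in place of $c\sqrt{k}$.
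\end{abstract}

\section{Introduction}
The QR factorization of a tall matrix can be obtained from the Cholesky factor of its Gram matrix. This method needs little communication, but it squares the condition number. Its stable variants repeat the basic step two or three times. This work concerns the rounding error analysis of the three-step variant, with the shift that Guan and Fan \cite{GF} proposed for sparse matrices.

\subsection{A review of CholeskyQR-type algorithms}
We call one run of Algorithm~\ref{alg:pass} a \emph{pass}. It is CholeskyQR when $s=0$ and Shifted CholeskyQR (SCholeskyQR) when $s>0$. Two unshifted passes form CholeskyQR2, whose stability was proved by Yamamoto, Nakatsukasa, Yanagisawa and Fukaya \cite{YNYF} for condition numbers up to order $\uu^{-1/2}$. Fukaya et al.\ \cite{FKNYY} reached order $\uu^{-1}$ by placing a shifted pass in front. The result is SCholeskyQR3, given in Algorithm~\ref{alg:three}. Their shift depends on $\norm{X}_2$. Fan, Guan and Qiao \cite{FGQ} used the largest column norm instead, and Guan and Fan \cite{GF} used the number and size of the non-zero elements.

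\begin{algorithm}[ht]
\caption{$[B,T]=\mbox{SCholeskyQR}(A,s)$}
\label{alg:pass}
\begin{algorithmic}[1]
\REQUIRE $A\in\mathbb{R}^{m\times n}$ and $s\ge0$.
\STATE Form the symmetric matrix $G=A^\top A+sI$.
\STATE $T=\mbox{Cholesky}(G)$.
\STATE Solve $BT=A$ for $B$ by substitution.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$[Q,R]=\mbox{SCholeskyQR3}(X,s)$}
\label{alg:three}
\begin{algorithmic}[1]
\REQUIRE $X\in\mathbb{R}^{m\times n}$ and $s>0$.
\STATE $[W,Y]=\mbox{SCholeskyQR}(X,s)$.
\STATE $[V,D]=\mbox{SCholeskyQR}(W,0)$.
\STATE $[Q,J]=\mbox{SCholeskyQR}(V,0)$.
\STATE $R=JDY$, evaluated as $(JD)Y$ or as $J(DY)$.
\end{algorithmic}
\end{algorithm}

\subsection{Considerations behind a simpler proof}
The proofs in \cite{FGQ,GF} follow the plan of \cite{FKNYY}. They estimate $\norm{Y^{-1}}_2$ and $\norm{XY^{-1}}_2$, and expand a Neumann series to obtain a first bound for $WY-X$. That bound gives $\norm{W^\top W-I}_2$, hence $\norm{W}_2$, hence a second bound for $WY-X$. Weyl's inequality and a separate estimate of $\smin(XY^{-1})$ then give $\kappa_2(W)$. The orthogonality of $Q$ is quoted from \cite{YNYF}, where the unshifted passes have an analysis of their own.

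This chain can be avoided. In any pass, the error $BT-A$ is bounded by a multiple of $\norm{B}_2$, and we leave this norm unknown. Comparing the three lengths $\norm{Ax}_2$, $\norm{Tx}_2$ and $\norm{BTx}_2$ gives
\[
\frac{1-\tau\norm{B}_2}{\beta}\le\smin(B)\le\norm{B}_2\le\frac{1+\tau\norm{B}_2}{0.98}
\]
with explicit $\tau$ and $\beta$. The last inequality can be solved for $\norm{B}_2$, and the first then bounds $\smin(B)$. The argument is the same with or without a shift, so it is made once and used three times.

Several ingredients come from earlier work. Reading the singular values of the exact matrix $AT^{-1}$ from the quotient $\norm{Ax}_2/\norm{Tx}_2$ is standard in randomized preconditioning \cite{RT,BMM}. The closest work is that of Liu and Fasi \cite{LF}, who use such quotients for one shifted pass in mixed precision. Their Theorem~1 bounds $\kappa_2(W)$ with a smaller constant than ours, for a shift based on $n\norm{X}_2^2$, and does not treat the later passes. Balabanov, Melnichenko and Mahoney \cite{BMM} derive the stability of several variants from one result on a single pass. They do not form $Q$, and their bound on the loss of orthogonality grows with $\kappa_2(X)$. We take the trace estimate for the Cholesky factor and the splitting of the residual from \cite{GF}. The identity that we use for $Q^\top Q-I$ is the usual one \cite{YNYF,FKNYY}.

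\subsection{Contributions of this work}
Throughout, $X\in\mathbb{R}^{m\times n}$ has rank $n$, and $\kappa_2(X)=\norm{X}_2/\smin(X)$. We use the standard floating-point model with unit roundoff $\uu$, without underflow or overflow. The matrices in the algorithms denote computed quantities. As in \cite{GF}, the number $s$ is regarded as given. We put
\[
\eps=(m+n+1)\uu,\qquad\mbox{so that}\qquad n\eps=mn\uu+n(n+1)\uu,\qquad n\uu\le\eps/2 .
\]

\subsubsection{The known results}
Let $k$ be the number of non-zero elements of $X$, let $c=\max\abs{x_{ij}}$, and for the moment let $l=c\sqrt{k}/\norm{X}_2$. The main theorem of Guan and Fan \cite[Theorem~1.5]{GF} assumes $\uu=2^{-53}$, $mn\uu\le1/64$, $n(n+1)\uu\le1/64$, $s=11\eps kc^2$ and $\kappa_2(X)\le1/(85l\sqrt n\,\eps)$. Its conclusion is
\begin{equation}\label{eq:GF}
\norm{Q^\top Q-I}_F\le6n\eps,\qquad
\norm{QR-X}_F\le(3.58l+5.45\sqrt n)\,n\sqrt n\,\uu\norm{X}_2 .
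\end{equation}
It is accompanied by a bound for $\kappa_2(W)$ \cite[Theorem~1.4]{GF} and by a rule for choosing the shift \cite[Theorem~1.6]{GF}. The rule takes the smaller of $11\eps kc^2$ and the shift $11n\eps\norm{X}_g^2$ of \cite{FGQ}, where $\norm{X}_g$ is the largest $2$-norm of a column of $X$.

\subsubsection{The results proved here}
Sparsity enters only through $\norm{X}_F\le c\sqrt k$. From now on we therefore fix any number $F$ with
\[
F\ge\norm{X}_F,\qquad\mbox{and put}\qquad l=F/\norm{X}_2 .
\]
The setting of \cite{GF} is the case $F=c\sqrt k$.

\begin{theorem}[The condition number after the shifted pass]\label{thm:kappa}
Let $[W,Y]=\mathrm{SCholeskyQR}(X,s)$.
\begin{enumerate}
\item[(a)] If $11\eps F^2\le s\le F^2/(2n)$ and $4.87n\sqrt n\,\uu\,l\kappa_2(X)\le1$, then the pass does not break down, and
\[
\kappa_2(W)\le2.7\sqrt{1+\alpha_0\kappa_2(X)^2},\qquad \alpha_0=s/\norm{X}_2^2 .
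\]
\item[(b)] If
\begin{equation}\label{eq:hyp}
s=11\eps F^2\qquad\mbox{and}\qquad\kappa_2(X)\le\frac1{85l\sqrt n\,\eps},
\end{equation}
then $n\eps\le1/85$, the pass does not break down, $\norm{W}_2\le1.03$, and $n\eps\,\kappa_2(W)^2\le1/64$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Orthogonality and residual of SCholeskyQR3]\label{thm:main}
Under \eqref{eq:hyp}, Algorithm~\ref{alg:three} does not break down, and
\begin{align}
\norm{Q^\top Q-I}_F&\le4n\eps,\label{eq:orth}\\
\norm{QR-X}_F&\le(1.8l+4.7\sqrt n)\,n\sqrt n\,\uu\norm{X}_2.\label{eq:res}
\end{align}
\end{theorem}

\begin{theorem}[The smaller of the two shifts]\label{thm:min}
Let $s=\min(11\eps kc^2,\,11n\eps\norm{X}_g^2)$. If $85\eps c\sqrt{nk}\le\smin(X)$ or $85n\eps\norm{X}_g\le\smin(X)$, then the conclusions of Theorem~\ref{thm:main} hold with $l=\min(c\sqrt k,\sqrt n\norm{X}_g)/\norm{X}_2$.
\end{theorem}

\begin{table}[ht]
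\caption{Comparison of the bounds for $F=c\sqrt k$}
\label{tab:compare}
\centering
\medskip
\begin{tabular}{|l|c|c|}
\hline
Quantity & \cite{GF} & This work\\
\hline
$\kappa_2(W)/(1+\alpha_0\kappa_2(X)^2)^{1/2}$ & $3.22$ & $2.7$\\
$\norm{Q^\top Q-I}_F/(n\eps)$ & $6$ & $4$\\
$\norm{QR-X}_F/(n\sqrt n\,\uu\norm{X}_2)$ & $3.58l+5.45\sqrt n$ & $1.8l+4.7\sqrt n$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
These statements contain the three theorems of \cite{GF}; see Table~\ref{tab:compare}. The constant $3.22$ is the one obtained in the proof there, and is written $2h$ in the statement. The range of $s$ in Theorem~\ref{thm:kappa}(a) contains their range $11\eps kc^2\le s\le kc^2/(100n)$. It also contains $s=11\eps kc^2$ under their two size conditions, which give $n\eps\le1/32$. The last inequality of Theorem~\ref{thm:kappa}(b) is what \cite{GF} means by calling \eqref{eq:hyp} a sufficient condition. It is derived there for large $\kappa_2(X)$ by neglecting the $1$ under the square root. We need no such approximation.
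\end{remark}

\subsection{Outline}
Section~\ref{sec:lemmas} collects facts on floating-point arithmetic. Section~\ref{sec:proof} proves the lemma on one pass and deduces the three theorems. Section~\ref{sec:end} concludes. The algorithm is unchanged, so we refer to \cite{GF} for numerical experiments.

\section{Some lemmas on rounding errors}\label{sec:lemmas}
Write $\gamma_j=j\uu/(1-j\uu)$. Absolute values of matrices, and inequalities between them, are taken elementwise. The next two lemmas are the only results that we quote.

\begin{lemma}[{Products and substitution \cite[Section~3.5 and Theorem~8.5]{Higham}}]\label{lem:basic}
A product with inner dimension $j$ satisfies $\abs{fl(MN)-MN}\le\gamma_j\abs{M}\abs{N}$. If $T\in\mathbb{R}^{n\times n}$ is triangular and non-singular, and $BT=A$ is solved by substitution, then $\abs{BT-A}\le\gamma_n\abs{B}\abs{T}$.
\end{lemma}

\begin{lemma}[{Cholesky factorization \cite[Lemma~8.4 and proof of Theorem~10.3]{Higham}}]\label{lem:chol}
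In the Cholesky factorization of a symmetric $G\in\mathbb{R}^{n\times n}$, every element $t_{ij}$, $i\le j$, that has been computed satisfies
\[
\Big|g_{ij}-\sum_{r\le i}t_{ri}t_{rj}\Big|\le\gamma_{n+1}\sum_{r\le i}\abs{t_{ri}}\abs{t_{rj}} .
\]
The computed radicand $d_j$ of $t_{jj}$ satisfies $d_j(1+\theta_0)=g_{jj}-\sum_{r<j}t_{rj}^2(1+\theta_r)$, where all $\abs{\theta_r}\le\gamma_{n+1}$.
\end{lemma}

Breakdown means that some $d_j\le0$. The analysis in \cite{GF} starts from a completed factorization. We exclude breakdown by a crude criterion of the type due to Demmel \cite{Demmel} and to Rump and Ogita \cite{RO}, and include its proof.

\begin{lemma}[Completion of Cholesky factorization]\label{lem:complete}
Let $G$ be positive definite, let $\gamma_{n+1}\le\gamma<1$, and put $\omega=\tr(G)/(1-\gamma)$. If $\lambda_{\min}(G)>4\gamma\omega$, then there is no breakdown, and the computed factor satisfies $\norm{T}_F^2\le\omega$.
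\end{lemma}
\begin{proof}
Summing Lemma~\ref{lem:chol} over the diagonal shows that the factor $T_1$ of any completed leading block has $\norm{T_1}_F^2\le\omega$. Suppose that $d_j\le0$ occurs first at index $j$. Then $j>1$. Let $T_1$ be the factor of order $j-1$, let $t=(t_{rj})_{r<j}$, and put $M=[T_1,\ t]$. Since $d_j\le0$, we have $g_{jj}\le(1+\gamma)t^\top t$. By Lemma~\ref{lem:chol}, the leading block of $G$ of order $j$ is therefore
\[
G_j=M^\top M+H-\rho\,e_je_j^\top,\qquad \abs{H}\le\gamma\abs{M}^\top\abs{M},\quad \rho\ge0 .
\]
Take $z=T_1^{-1}t$ and $x=(-z^\top,1)^\top$. Then $Mx=0$ and $\abs{M}\abs{x}=\abs{T_1}\abs{z}+\abs{t}\le2\abs{T_1}\abs{z}$. Hence $x^\top G_jx\le4\gamma\omega\norm{x}_2^2$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:kappa}--Theorem~\ref{thm:min}}\label{sec:proof}

\subsection{One lemma for all three passes}
For a pass $[B,T]=\mathrm{SCholeskyQR}(A,s)$, define the error matrices $E$ and $\Delta$ by
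\begin{equation}\label{eq:errors}
T^\top T=A^\top A+sI+E,\qquad BT=A+\Delta .
\end{equation}

\begin{lemma}[Estimating one pass]\label{lem:pass}
Let $A\in\mathbb{R}^{m\times n}$ have $\sigma=\smin(A)>0$, let $s\ge0$, and let $S\ge\norm{A}_F^2+ns$. Put
\[
\tau=\frac{1.1\,n\sqrt n\,\uu\sqrt S}{\sigma},\qquad
\beta=\Big(1+\frac{s+2.2\eps S}{\sigma^2}\Big)^{1/2}.
\]
If $\eps\le1/22$, $6\eps S\le s+\sigma^2/10$ and $\tau<0.49$, then the pass does not break down, and
\begin{gather}
\norm{E}_F\le2.2\eps S,\qquad\norm{\Delta}_F\le\tau\sigma\norm{B}_2,\label{eq:P1}\\
0.98\norm{Ax}_2\le\norm{Tx}_2\le\beta\norm{Ax}_2\quad\mbox{for all }x\in\mathbb{R}^n,\label{eq:P2}\\
\norm{B}_2\le\frac1{0.98-\tau},\qquad\kappa_2(B)\le\frac{\beta}{0.98-2\tau}.\label{eq:P3}
\end{gather}
\end{lemma}
\begin{proof}
Let $\gamma=\gamma_{m+n+1}\le\frac{22}{21}\eps\le\frac1{21}$. By Lemma~\ref{lem:basic}, with one more rounding for adding $s$,
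\[
\abs{G-A^\top A-sI}\le\gamma\,(\abs{A}^\top\abs{A}+sI).
\]
The right side is positive semidefinite with trace at most $\gamma S$, so its Frobenius norm is also at most $\gamma S$. Therefore
\[
\frac{\tr(G)}{1-\gamma}\le\frac{1+\gamma}{1-\gamma}S\le1.1S,\qquad
\lambda_{\min}(G)\ge\sigma^2+s-\gamma S\ge(6\eps-\gamma)S>4.4\gamma S .
\]
By Lemma~\ref{lem:complete}, there is no breakdown and $\norm{T}_F^2\le1.1S$. Lemmas~\ref{lem:basic} and~\ref{lem:chol} now give \eqref{eq:P1}:
\[
\norm{E}_F\le\gamma S+\gamma\norm{T}_F^2\le2.2\eps S,\qquad
\norm{\Delta}_F\le\tfrac{22}{21}n\uu\cdot\sqrt n\norm{B}_2\cdot\sqrt{1.1S}\le\tau\sigma\norm{B}_2 .
\]

Next, $\norm{Tx}_2^2-\norm{Ax}_2^2=x^\top(sI+E)x$. Since $2.2\eps S\le s+0.037\sigma^2$, this difference lies between $-0.037\sigma^2\norm{x}_2^2$ and $(\beta^2-1)\sigma^2\norm{x}_2^2$. As $\sigma\norm{x}_2\le\norm{Ax}_2$ and $0.963>0.98^2$, we obtain \eqref{eq:P2}.

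Finally, put $b=\norm{B}_2$. By \eqref{eq:P1}, $\norm{BTx-Ax}_2\le\tau b\,\sigma\norm{x}_2\le\tau b\norm{Ax}_2$. Together with \eqref{eq:P2}, this gives
\[
\frac{1-\tau b}{\beta}\le\frac{\norm{BTx}_2}{\norm{Tx}_2}\le\frac{1+\tau b}{0.98}\qquad(x\ne0).
\]
Here $Tx$ runs through all non-zero vectors. The upper bound thus says $0.98b\le1+\tau b$, that is, $b\le1/(0.98-\tau)$. In particular $\tau b<1$, and the lower bound gives $\kappa_2(B)\le\beta b/(1-\tau b)\le\beta/(0.98-2\tau)$.
\end{proof}

We shall mostly use \eqref{eq:P3} in the form
\begin{equation}\label{eq:small}
\tau\le0.009\quad\Longrightarrow\quad\norm{B}_2\le1.03,\quad\kappa_2(B)\le\beta/0.962 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:kappa}}
\begin{proof}
Let $\sigma=\smin(X)$, so that $l\kappa_2(X)=F/\sigma$ and $\alpha_0\kappa_2(X)^2=s/\sigma^2$. Since $F\ge\sqrt n\,\sigma$, condition \eqref{eq:hyp} gives
\begin{equation}\label{eq:85}
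n\eps\le\sqrt n\,\eps F/\sigma\le1/85 .
\end{equation}
Hence $11\eps F^2\le s\le F^2/(2n)$ holds in both parts, and it implies $\eps\le1/22$. In Lemma~\ref{lem:pass} take $A=X$ and $S=1.5F^2$. Then $6\eps S\le s$, and
\begin{equation}\label{eq:first}
2.2\eps S\le0.3s,\qquad\beta^2\le1+1.3s/\sigma^2,\qquad\tau\le1.35\,n\sqrt n\,\uu F/\sigma .
\end{equation}

(a) Here $\tau\le1.35/4.87<0.278$. The claim follows from \eqref{eq:P3}, because $\sqrt{1.3}/0.424<2.7$.

(b) Here $\tau\le1.35/170<0.009$, by \eqref{eq:85} and $n\uu\le\eps/2$. So \eqref{eq:small} gives $\norm{W}_2\le1.03$ and
\[
n\eps\,\kappa_2(W)^2\le\frac{n\eps+14.3(\sqrt n\,\eps F/\sigma)^2}{0.962^2}
\le\frac{1/85+14.3/85^2}{0.962^2}<\frac1{64}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $E_i$ and $\Delta_i$ be the errors \eqref{eq:errors} of the $i$-th pass. Recall that $n^2\uu\le n\eps/2\le1/170$.

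\subsubsection{Estimating the two unshifted passes}
By Theorem~\ref{thm:kappa}(b), the matrix $A=W$ satisfies
\begin{equation}\label{eq:inv}
\norm{A}_2\le1.03,\qquad n\eps\,\kappa_2(A)^2\le1/64 .
\end{equation}
For any such $A$, take $s=0$ and $S=n\norm{A}_2^2$ in Lemma~\ref{lem:pass}. Then $\eps S\le\smin(A)^2/64$, $\beta\le1.018$, and $\tau=1.1n^2\uu\kappa_2(A)\le0.55/64<0.009$. So the lemma applies, and \eqref{eq:P1}, \eqref{eq:P2} and \eqref{eq:small} give
\begin{equation}\label{eq:later}
\begin{gathered}
\norm{B}_2\le1.03,\qquad\kappa_2(B)\le1.06,\qquad\norm{T}_2\le1.05,\\
\norm{\Delta}_F\le1.133\,n^2\uu\norm{A}_2\le1.17\,n^2\uu .
\end{gathered}
\end{equation}
Since $1.06^2/85<1/64$, the output $B$ satisfies \eqref{eq:inv} again. Thus neither unshifted pass breaks down, and \eqref{eq:later} holds for both.

\subsubsection{Estimating $\norm{Q^\top Q-I}_F$}
For the third pass, \eqref{eq:errors} yields
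\[
J^\top(Q^\top Q-I)J=V^\top\Delta_3+\Delta_3^\top V+\Delta_3^\top\Delta_3-E_3 .
\]
We have $\norm{\Delta_3}_F\le0.57n\eps\norm{V}_2\le0.01\norm{V}_2$ by \eqref{eq:later}, $\norm{E_3}_F\le2.2n\eps\norm{V}_2^2$ by \eqref{eq:P1}, and $\smin(J)\ge0.98\smin(V)$ by \eqref{eq:P2}. As $\kappa_2(V)\le1.06$,
\[
\norm{Q^\top Q-I}_F\le\frac{2.01\cdot0.57+2.2}{0.98^2}\,\kappa_2(V)^2\,n\eps\le4n\eps ,
\]
which is \eqref{eq:orth}.

\subsubsection{Estimating $\norm{QR-X}_F$}
Write $R=JDY+\Gamma$. By Lemma~\ref{lem:basic}, a product of $n\times n$ matrices satisfies $\norm{fl(MN)-MN}_F\le\eta\norm{M}_2\norm{N}_2$, where $\eta=n\gamma_n\le1.006n^2\uu<0.006$. Using this twice gives, for either order of evaluation,
\[
\norm{\Gamma}_F\le\big(\eta+\eta(1+\eta)\big)\norm{J}_2\norm{D}_2\norm{Y}_2\le2.02\cdot1.05^2\,n^2\uu\norm{Y}_2 .
\]
Substituting $QJ=V+\Delta_3$, $VD=W+\Delta_2$ and $WY=X+\Delta_1$ in turn, we find
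\[
QR-X=\Delta_1+\Delta_2Y+\Delta_3DY+Q\Gamma .
\]
By \eqref{eq:P1}, \eqref{eq:first} and $\norm{W}_2\le1.03$, we have $\norm{\Delta_1}_F\le1.4n\sqrt n\,\uu F$. By \eqref{eq:later}, the other three terms contribute at most
\[
(1.17+1.17\cdot1.05+1.03\cdot2.02\cdot1.05^2)\,n^2\uu\norm{Y}_2\le4.7n^2\uu\norm{Y}_2 .
\]
It remains to bound $\norm{Y}_2$. By \eqref{eq:85}, $\eps F\le\norm{X}_2/(85\sqrt n)$. So \eqref{eq:errors}, \eqref{eq:P1} and \eqref{eq:first} give
\[
\norm{Y}_2^2\le\norm{X}_2^2+14.3\eps F^2\le\big(\norm{X}_2+0.085F/\sqrt n\big)^2 .
\]
Since $1.4+4.7\cdot0.085<1.8$, we conclude that
\[
\norm{QR-X}_F\le1.8n\sqrt n\,\uu F+4.7n^2\uu\norm{X}_2 .
\]
This is \eqref{eq:res}, and the proof of Theorem~\ref{thm:main} is complete.\qed

\subsection{Proof of Theorem~\ref{thm:min}}
\begin{proof}
Both $c\sqrt k$ and $\sqrt n\norm{X}_g$ are at least $\norm{X}_F$, so we may take their minimum as $F$. Then $s=11\eps F^2$, and either hypothesis gives $85\sqrt n\,\eps F\le\smin(X)$. This is \eqref{eq:hyp}, so Theorem~\ref{thm:main} applies.
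\end{proof}

\begin{remark}
The choices $F=\sqrt n\norm{X}_2$ and $F=\sqrt n\norm{X}_g$ give the shifts of \cite{FKNYY} and \cite{FGQ}, so the same proof covers them. The choice $F=\norm{X}_F$ gives the smallest shift in this family and the weakest restriction on $\kappa_2(X)$ in \eqref{eq:hyp}.
\end{remark}

\section{Conclusions}\label{sec:end}
The bounds \eqref{eq:GF} of Guan and Fan follow, under their hypotheses and with smaller constants, from three applications of Lemma~\ref{lem:pass} and two algebraic identities. Keeping the norm of the computed output in the error of the triangular solve removes the Neumann series, the estimate of $W^\top W-I$ and the separate treatment of $XY^{-1}$. Allowing $s=0$ in the same lemma removes the appeal to the theory of CholeskyQR2.

\end{document}
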